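# Unique Equilibria for Coexisting Rate and Energy-Efficiency Maximizers: Explicit and Worst-Case Tight Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the power allocation game on parallel Gaussian interference channels in which each user has a power budget and maximizes either its rate or its energy efficiency. The uniqueness theorem of Stupia, Sanguinetti, Bacci and Vandendorpe for this game requires a positive definite interference matrix and a Lipschitz bound on an implicitly defined power map. We prove uniqueness of the Nash equilibrium, and convergence of asynchronous best responses, under a finite system of linear inequalities that follows from positive definiteness alone. When only noise floors and bounds on the cross gains are known, and the number of subchannels is arbitrary, the condition gives a closed-form spectral threshold that cannot be raised. Above it, asynchronous best responses can oscillate and two equilibria can occur (after duplicating the users, if full-power users interfere with one another). We also show that an equilibrium with signal-to-interference-plus-noise ratio at least $g\ge7$ on all links and subchannels is unique, provided that the rise over thermal noise at the energy-efficient receivers obeys an explicit bound. This bound exceeds 60 dB for $g=10$ and is optimal up to a factor $O(g^2)$.

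## I. Introduction

Terminals that share a band need not share an objective. A mains-powered transmitter may seek the highest rate, while a battery-powered one seeks the highest energy efficiency (EE), that is, the most bits per joule. Stupia, Sanguinetti, Bacci and Vandendorpe [1] modeled this situation as a *heterogeneous* non-cooperative game. The model predicts the operating point of the network when the Nash equilibrium (NE) is unique and can be reached by local updates. We look for conditions that guarantee both properties and can be checked from the system parameters.

### A. Related works

The game in which all users maximize their rates was introduced in [2] and analyzed in [3]–[6], among others. Its NE is unique, and asynchronous waterfilling converges, if the matrix of worst-case normalized cross gains has spectral radius below one [6]. A variational inequality treatment is given in [7].

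For EE users the total radiated power depends on the interference, and the arguments for the rate game no longer apply. The multicarrier uniqueness conditions in [8]–[10] bound a supremum of the Jacobian of the best response. A per-receiver condition for multi-antenna EE users is given in [11]. These works do not consider a mixture of objectives.

The main theorem of [1] covers such a mixture under two hypotheses. The matrix $\mathbf B$ of [7] must be positive definite, and the map from the power profile to the users' preferred total powers must have a small Lipschitz constant. Thiran, Stupia and Vandendorpe [12] relaxed the first hypothesis for networks of EE users, including multi-antenna ones. They kept a Lipschitz hypothesis, observed that it is hard to verify, and left its simplification open. To our knowledge, [1] and [12] are the closest earlier results.

### B. Contributions

We measure power variations in a norm adapted to waterfilling. In this norm a rate user amplifies a change of interference by at most $1$. An EE user amplifies it by at most $\gamma/\ln(1+\gamma)$, where $\gamma$ bounds its signal-to-interference-plus-noise ratio (SINR). This leads to the following results.

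1. The NE is unique if a finite system of linear inequalities is feasible (Theorem 2). Positive definiteness of $\mathbf B$ implies feasibility (Corollary 1). Thus the second hypothesis of [1] can be deleted and the first one weakened.
2. On parallel channels, the Lipschitz constant allowed by the contraction theorem of [12] can be multiplied by $\sqrt{N_0}$, where $N_0$ is the least number of subchannels that an EE user occupies (Proposition 2). Moreover, on a family of networks with $N$ subchannels, Theorem 2 tolerates a constant interference level, whereas [12] and [1] need levels $O(N^{-1/2})$ and $O(N^{-1})$.
3. Given only noise floors and bounds on the cross gains, with $N$ arbitrary, our threshold is exact for asynchronous convergence. It is also exact for uniqueness if full-power users do not interfere with one another, and in general after duplicating the users (Theorem 3 and Proposition 4).
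4. An NE with SINR at least $g\ge7$ on all links and subchannels is unique unless the rise over thermal at some EE receiver exceeds a bound of the form $\exp(g\ln g-g+O(\ln g))$. A bound of this form is necessary (Theorem 4).

### C. Organization

Section II describes the game and the known results. Section III bounds the sensitivity of the best response. Section IV contains the uniqueness theorems and Section V treats asynchronous updates. Section VI gives examples and Section VII concludes. The longer proofs are in the appendices.

### D. Notation

Vectors and matrices are in boldface, and inequalities between them hold entrywise. We write $\mathbf 1$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $[x]^+=\max\{x,0\}$. A real matrix is called positive definite when its symmetric part is. Rates are in nats.

## II. Nash Equilibrium Problem

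### A. The heterogeneous game

A set $\mathcal K=\{1,\dots,K\}$ of users shares $N$ subchannels. User $k$ has budget $P_k>0$ and strategy set

$$\mathcal P_k=\{\mathbf p_k\in\mathbb R_+^N:\ \mathbf 1^T\mathbf p_k\le P_k\},\tag{1}$$

and $\mathcal P=\prod_k\mathcal P_k$. Let $H_{k,i}(n)$ be the channel from transmitter $i$ to receiver $k$, with $H_{k,k}(n)\neq0$, and let $\sigma_k^2(n)>0$ be the noise variance. Put

$$\xi_k(n)=\frac{\sigma_k^2(n)}{|H_{k,k}(n)|^2},\qquad D_{k,i}(n)=\frac{|H_{k,i}(n)|^2}{|H_{k,k}(n)|^2}\quad(i\ne k),\tag{2}$$

with the convention $D_{k,k}(n)=0$. The normalized interference plus noise $\mathbf z_k(\mathbf p)$ has entries

$$z_k(n)=\xi_k(n)+\sum_iD_{k,i}(n)p_i(n).\tag{3}$$

The users are partitioned into $\mathcal K_R$ and $\mathcal K_E$. With $R(\mathbf q,\mathbf z)=\sum_n\ln(1+q(n)/z(n))$, the utilities of the game $\mathcal G$ are

$$u_k(\mathbf p)=\begin{cases}R(\mathbf p_k,\mathbf z_k(\mathbf p)),&k\in\mathcal K_R,\\[1mm] R(\mathbf p_k,\mathbf z_k(\mathbf p))/(\Psi_k+\mathbf 1^T\mathbf p_k),&k\in\mathcal K_E,\end{cases}\tag{4}$$

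where $\Psi_k>0$ is the circuit power.

### B. Best responses

For $\gamma\ge0$ define

$$\psi(\gamma)=(1+\gamma)\ln(1+\gamma)-\gamma,\qquad \phi(\gamma)=\int_0^1(1+\gamma)^t\,dt=\frac{\gamma}{\ln(1+\gamma)},\tag{5}$$

with $\phi(0)=1$. The function $\psi$ is a convex increasing bijection of $\mathbb R_+$. Its inverse is $\psi^{-1}(x)=e^{1+W((x-1)/e)}-1$, where $W$ is the principal Lambert function. The integral shows that $\phi$ increases, that $\phi(\gamma)/(1+\gamma)$ decreases, and that $1\le\phi(\gamma)\le1+\gamma$.

For $w>0$ and $\mathbf z>\mathbf 0$, maximizing term by term gives

$$J(w,\mathbf z):=\max_{\mathbf q\ge\mathbf 0}\{wR(\mathbf q,\mathbf z)-\mathbf 1^T\mathbf q\}=\sum_nz(n)\,\psi\big([w/z(n)-1]^+\big),\tag{6}$$

and the only maximizer is $[w\mathbf 1-\mathbf z]^+$. A term with SINR $\gamma=w/z(n)-1>0$ has derivative $\ln(1+\gamma)$ in $w$ and $-\gamma$ in $z(n)$. Hence $J$ vanishes for $w\le\min_nz(n)$ and then increases strictly to infinity. We can therefore define two water levels by

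$$\mathbf 1^T[w_k^R(\mathbf z)\mathbf 1-\mathbf z]^+=P_k,\qquad J(w_k^E(\mathbf z),\mathbf z)=\Psi_k.\tag{7}$$

Set $w_k=w_k^R$ for $k\in\mathcal K_R$ and $w_k=\min\{w_k^R,w_k^E\}$ for $k\in\mathcal K_E$.

**Proposition 1** ([1], [13], [14]). *The best response of user $k$ is unique and equals*

$$\mathcal B_k(\mathbf p)=\big[w_k(\mathbf z_k(\mathbf p))\mathbf 1-\mathbf z_k(\mathbf p)\big]^+.\tag{8}$$

*The Nash equilibria are the fixed points of $\mathcal B=(\mathcal B_k)_{k\in\mathcal K}$.*

*Proof:* A short derivation is included in Appendix A. ∎

### C. Known uniqueness conditions

Let $\tilde\varsigma_i(n)=\xi_i(n)+P_i+\sum_\ell D_{i,\ell}(n)P_\ell$. In our notation, the matrix in [1, eq. (40)] is

$$\mathbf B=\mathbf I-\boldsymbol\Upsilon,\qquad[\boldsymbol\Upsilon]_{k,i}=\max_n\frac{D_{k,i}(n)\,\tilde\varsigma_i(n)}{\xi_k(n)}.\tag{9}$$

Let $[\boldsymbol\Omega(\mathbf p)]_k$ be $P_k$ for a rate user, and the total power at level $w_k^E(\mathbf z_k(\mathbf p))$ for an EE user.

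**Theorem 1** ([1, Theorem 3]). *The NE is unique if $\mathbf B$ is positive definite and $\boldsymbol\Omega$ has Euclidean Lipschitz constant less than $1/\Gamma$ on $\mathcal P$, where $\Gamma$ is the condition number in [1, eq. (43)].*

To state the result of [12], let $[\mathbf S^{\max}]_{k,i}=\max_nD_{k,i}(n)$ and consider, for $\mathbf v>\mathbf 0$, the bound

$$\big|\mathbf 1^T\mathcal B_k(\mathbf p)-\mathbf 1^T\mathcal B_k(\mathbf p')\big|\le\delta\,v_k\max_i\frac{\|\mathbf p_i-\mathbf p_i'\|}{v_i}\qquad\forall k,\ \forall\mathbf p,\mathbf p'\in\mathcal P.\tag{10}$$

On parallel channels with $\mathcal K=\mathcal K_E$, [12, Proposition 4] gives uniqueness when $\mathbf v$ is the Perron vector of $\mathbf S^{\max}$ and $\delta<1-\rho(\mathbf S^{\max})$. Here we read the strict inequality in [12] as a bound on the Lipschitz constant. Neither result is used in our proofs.

## III. Sensitivity of the Best Response

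### A. The water level

The first lemma is a global form of the derivative formula for the water level, which appears in [9].

**Lemma 1.** *Fix $k$ and $\mathbf z'>\mathbf 0$. Let $\gamma'(n)=[w_k(\mathbf z')/z'(n)-1]^+$ and $\mathcal A=\{n:\gamma'(n)>0\}$. There are a probability vector $(\pi_n)_{n\in\mathcal A}$ and numbers $\vartheta_n\in\{1,\phi(\gamma'(n))\}$, all equal to $1$ if $k\in\mathcal K_R$, such that*

$$w_k(\mathbf z)-w_k(\mathbf z')\le\sum_{n\in\mathcal A}\pi_n\vartheta_n\,(z(n)-z'(n))\qquad\forall\mathbf z>\mathbf 0.\tag{11}$$

*In particular, $w_k$ is concave and nondecreasing.*

*Proof:* Write $w'=w_k(\mathbf z')$. If $w'=w_k^R(\mathbf z')$, then

$$\sum_{n\in\mathcal A}(w_k(\mathbf z)-z(n))\le P_k=\sum_{n\in\mathcal A}(w'-z'(n)).$$

This is (11) with $\pi_n=1/|\mathcal A|$ and $\vartheta_n=1$.

Otherwise $k\in\mathcal K_E$ and $w'=w_k^E(\mathbf z')$. Let $R'=\sum_n\ln(1+\gamma'(n))>0$. By (6) and (7), $w'R'=\Psi_k+\sum_n\gamma'(n)z'(n)$. Taking $q(n)=\gamma'(n)z(n)$ in (6) gives $w_k^E(\mathbf z)R'\le\Psi_k+\sum_n\gamma'(n)z(n)$. Subtracting, and using $w_k\le w_k^E$, yields (11) with $\pi_n=\ln(1+\gamma'(n))/R'$ and $\vartheta_n=\phi(\gamma'(n))$.

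Since (11) is an equality at $\mathbf z=\mathbf z'$, the function $w_k$ is a minimum of nondecreasing affine functions. ∎

The highest water level of user $k$ is therefore the value of a concave maximization problem. Since $w_k(\mathbf z)\le P_k+z(n)$ for every $n$, it satisfies

$$\bar w_k:=\max_{\mathbf p\in\mathcal P}w_k(\mathbf z_k(\mathbf p))\le\min_n\tilde\varsigma_k(n).\tag{12}$$

As in [6], let $\mathcal N_k$ be the set of subchannels that user $k$ occupies in at least one best response. Then $\xi_k(n)<\bar w_k$ for $n\in\mathcal N_k$.

The SINR $\gamma$ of an EE best response on subchannel $n$ satisfies $\xi_k(n)\psi(\gamma)\le J(w_k(\mathbf z_k),\mathbf z_k)\le\Psi_k$. It is thus at most $\bar\gamma_k(n)$, where we define

$$\bar\gamma_k(n)=\min\left\{\Big[\frac{\bar w_k}{\xi_k(n)}-1\Big]^+,\ \psi^{-1}\Big(\frac{\Psi_k}{\xi_k(n)}\Big)\right\},\qquad\theta_k(n)=\begin{cases}1,&k\in\mathcal K_R,\\ \phi(\bar\gamma_k(n)),&k\in\mathcal K_E.\end{cases}\tag{13}$$

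### B. A norm adapted to waterfilling

For $\mathbf x\in\mathbb R^N$ let

$$\|\mathbf x\|_{\rm sp}=\max_n[x(n)]^++\max_n[-x(n)]^+.\tag{14}$$

This norm is the span seminorm of dynamic programming [15], applied to $\mathbf x$ with a zero entry appended. Positive and negative power variations were also treated separately in [2] and [4], through sums instead of maxima. Directly from (14),

$$|\alpha x(n)-\beta x(m)|\le\max\{\alpha,\beta\}\,\|\mathbf x\|_{\rm sp}\qquad\forall\alpha,\beta\ge0,\ \forall n,m.\tag{15}$$

**Lemma 2.** *Let $\mathbf p,\mathbf p'\in\mathcal P$ and $\mathbf y=\mathbf z_k(\mathbf p)-\mathbf z_k(\mathbf p')$. There are $n,m\in\mathcal N_k$ and $\vartheta\in[1,\theta_k(n)]$ such that*

$$\|\mathcal B_k(\mathbf p)-\mathcal B_k(\mathbf p')\|_{\rm sp}\le|\vartheta y(n)-y(m)|.\tag{16}$$

*Proof:* Let $\mathbf x=\mathcal B_k(\mathbf p)-\mathcal B_k(\mathbf p')$, which we may assume nonzero, and let $c=w_k(\mathbf z_k(\mathbf p))-w_k(\mathbf z_k(\mathbf p'))$. If $x(m)>0$, then $\mathcal B_k(\mathbf p)$ occupies $m$, so $m\in\mathcal N_k$ and (8) gives $x(m)\le c-y(m)$. Likewise, $x(n)<0$ implies $n\in\mathcal N_k$ and $-x(n)\le y(n)-c$.

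Suppose $\mathbf x$ has entries of both signs. Let $x(m)$ be the largest and $x(n)$ the smallest. Then $\|\mathbf x\|_{\rm sp}=x(m)-x(n)\le y(n)-y(m)$, which is (16) with $\vartheta=1$.

Otherwise we may assume $\mathbf x\ge\mathbf 0$, exchanging $\mathbf p$ and $\mathbf p'$ if needed. Then $\|\mathbf x\|_{\rm sp}\le c-y(m)$ for some $m\in\mathcal N_k$. The right side of (11) is an average, so $c\le\vartheta_ny(n)$ for some $n\in\mathcal N_k$, and $1\le\vartheta_n\le\theta_k(n)$ by (13). ∎

## IV. Analysis of the Nash Equilibria

### A. Uniqueness conditions

Only subchannels that two users can both occupy matter for their interaction. Accordingly, let

$$G_{k,i}(n)=\begin{cases}D_{k,i}(n),&n\in\mathcal N_k\cap\mathcal N_i,\\0,&\text{otherwise,}\end{cases}\tag{17}$$

and let $\mathcal P^\circ$ be the set of $\mathbf p\in\mathcal P$ such that each $\mathbf p_k$ is supported on $\mathcal N_k$.

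**Theorem 2** (Uniqueness). *Suppose that there are $\mathbf v>\mathbf 0$ and $\eta<1$ such that*

$$\sum_{i\ne k}\max\{\theta_k(n)G_{k,i}(n),\ G_{k,i}(m)\}\,v_i\le\eta\,v_k\qquad\forall k,n,m.\tag{18}$$

*Then $\mathcal G$ has exactly one NE, and $\mathcal B$ is a contraction of modulus $\eta$ on $\mathcal P^\circ$ in the norm*

$$\|\mathbf p\|_{\mathbf v}=\max_k\|\mathbf p_k\|_{\rm sp}/v_k.\tag{19}$$

*Proof:* See Appendix B, where Lemma 2 is combined with (15). ∎

**Corollary 1.** *Let $[\mathbf M]_{k,i}=\max_n\theta_k(n)G_{k,i}(n)$. The hypothesis of Theorem 2 holds if $\rho(\mathbf M)<1$. Moreover, $\rho(\mathbf M)\le\rho(\mathbf I-\mathbf B)$. In particular, positive definiteness of $\mathbf B$ alone guarantees a unique NE, for every partition of the users and all circuit powers.*

*Proof:* See Appendix B. ∎

**Remark 1.** The discussion after Theorem 1 in [1] regards positive definiteness as insufficient once EE users are present. Corollary 1 shows that it is sufficient. Section VI shows that (18) is strictly weaker than positive definiteness.

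**Remark 2.** Condition (18) consists of at most $KN^2$ linear inequalities in $\mathbf v$. Its coefficients can only grow if $\bar w_k$ is replaced by an upper bound, such as (12), or $\mathcal N_k$ by a superset. The resulting sufficient condition has closed-form coefficients.

**Remark 3.** If $\mathcal K_E=\emptyset$, then $\rho(\mathbf M)<1$ is the condition of [6] without spectral masks. Even in this case (18) is weaker, since each inequality involves only two subchannels. Example 3 exhibits a gain by a factor $K/4$.

Condition (10) uses the exact variation of the total power, while (13) uses only a bound on the SINR. We therefore do not claim that (18) follows from the hypothesis of [12] in every instance. The norm (19), however, also strengthens that result directly.

**Proposition 2.** *Let $\mathbf v>\mathbf 0$ satisfy $\mathbf S^{\max}\mathbf v\le\rho_0\mathbf v$ and (10). Suppose that every best response of every EE user occupies at least $N_0\ge1$ subchannels. If $\delta<\sqrt{N_0}\,(1-\rho_0)$, then $\mathcal B$ is a contraction on $\mathcal P$ in the norm (19), and $\mathcal G$ has exactly one NE.*

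*Proof:* See Appendix C. ∎

The choice $N_0=1$ is always allowed and recovers the condition of [12] stated in Section II-C.

### B. Tightness

Fix the partition of the users, the budgets and the circuit powers. Fix also noise floors $\underline\xi_k>0$ and a nonnegative matrix $\mathbf S$ with zero diagonal. Let $\mathcal C$ be the class of all games, with any number of subchannels, such that $\xi_k(n)\ge\underline\xi_k$ and $D_{k,i}(n)\le S_{k,i}$.

For $k\in\mathcal K_E$ let $\hat\gamma_k=\psi^{-1}(\Psi_k/\underline\xi_k)$. Call $k$ a *full-power user* if $k\in\mathcal K_R$, or if $k\in\mathcal K_E$ and $P_k\le\underline\xi_k\hat\gamma_k$. Such a user always spends its whole budget, as shown in Appendix D. Define

$$\boldsymbol\Theta=\mathrm{diag}\{\hat\theta_k\},\qquad\hat\theta_k=\begin{cases}1,&k\text{ is a full-power user},\\ \hat\gamma_k/\ln(1+\hat\gamma_k),&\text{otherwise.}\end{cases}\tag{20}$$

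**Theorem 3** (Worst-case threshold).

*(i) If $\rho(\boldsymbol\Theta\mathbf S)<1$, every game in $\mathcal C$ has exactly one NE.*

*(ii) If $\rho(\boldsymbol\Theta\mathbf S)>1$ and $S_{k,i}=0$ for all pairs of full-power users, some game in $\mathcal C$ has at least two equilibria.*

*(iii) If $\rho(\boldsymbol\Theta\mathbf S)>1$, with no further restriction, there is a game with two copies of each user and at least two equilibria. It respects the noise floors, and each copy of $k$ hears at most one copy of each $i\neq k$, with gain at most $S_{k,i}$, and no other transmitter. The matrix $\boldsymbol\Theta\mathbf S$ of the duplicated network has the same spectral radius as the original one.*

*Proof:* See Appendix D, where the equilibria are built from a Perron vector of $\boldsymbol\Theta\mathbf S$. ∎

**Remark 4.** Take one rate user, one EE user and $S_{1,2}=S_{2,1}=s>0$. As the noise floor of the EE user tends to zero, $\hat\gamma\to\infty$ and $\underline\xi\hat\gamma=\Psi\hat\gamma/\psi(\hat\gamma)\to0$. Hence $\rho(\boldsymbol\Theta\mathbf S)=s\,\hat\theta^{1/2}\to\infty$, and (ii) applies. Unlike in the rate game, no positive bound on the normalized cross gains alone can ensure uniqueness.

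### C. Interference-limited networks

The examples behind Theorem 3 have subchannels on the verge of being occupied. If all subchannels are well used, the noise may be much smaller.

**Theorem 4** (High-SINR equilibria). *Let $g\ge7$ and let $\mathbf p^\star$ be an NE, with $\mathbf z_k^\star=\mathbf z_k(\mathbf p^\star)$, such that*

$$\frac{p_k^\star(n)}{z_k^\star(n)}\ge g\quad\forall k\in\mathcal K,\ \forall n,\qquad\frac{z_k^\star(n)}{\xi_k(n)}\le\Lambda\quad\forall k\in\mathcal K_E,\ \forall n.\tag{21}$$

*(i) If $\Lambda\le10(1+g)^{-2}e^{\psi(g)}$, then $\mathbf p^\star$ is the only NE of $\mathcal G$.*

*(ii) For every $\Lambda>e^{1+\psi(g)}$, some game of EE users has an NE satisfying (21) and also a second NE.*

*Proof:* See Appendix E. Part (i) encloses the iterates between multiples of $\mathbf p^\star$, in the spirit of [16], although $\mathcal B$ is not monotone. ∎

**Remark 5.** Each receiver can test (21) locally at the operating point. No assumption is made about other possible equilibria. For $g=10$ the bound in (i) is about $1.07\cdot10^6$, so an SINR of at least 10 dB everywhere and a rise over thermal of at most 60 dB certify uniqueness.

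## V. An Iterative Algorithm to Solve $\mathcal G$

The distributed method of [1] has two nested loops, and its convergence proof assumes a co-coercivity property. Under our conditions, plain best responses suffice. We use the totally asynchronous model of [17], as do [6] and [12].

---

**Algorithm 1: Asynchronous best responses**

**Data.** Any initial history $\mathbf p^{(j)}\in\mathcal P$, $j\le0$. Set $j=0$.

**Step 1.** Each user $k$ scheduled at time $j$ sets $\mathbf p_k^{(j+1)}$ to its best response (8) to the powers $\mathbf p_i^{(\tau_{k,i}(j))}$, $i\ne k$, where $\tau_{k,i}(j)\le j$. The other users keep their powers.

**Step 2.** Increase $j$ by one and repeat Step 1.

---

A schedule is *admissible* if every user updates infinitely often and $\tau_{k,i}(j)\to\infty$ for all $k,i$.

**Proposition 3.** *Under the hypotheses of Theorem 2, Proposition 2, Theorem 3(i) or Theorem 4(i), Algorithm 1 converges to the NE for every initial history and every admissible schedule. The convergence is geometric if the delays and the times between updates are bounded.*

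**Proposition 4.** *For every partition of the users, if $\rho(\boldsymbol\Theta\mathbf S)>1$, then Algorithm 1 fails to converge for some game in $\mathcal C$, some initial history and some admissible schedule with delays of at most one step.*

*Proof of both propositions:* See Appendix F. The use of delays to reverse signs goes back to [18]. ∎

## VI. Numerical Examples

The values below are evaluations of closed-form expressions.

*Example 1.* Take the parameters of [1, Section VI], but with flat channels: four rate users, four EE users, $N=P_k=16$, $\Psi_k=\xi_k(n)=1$ and $D_{k,i}(n)=s/7$. The matrix $\mathbf B$ is positive definite only if $s(17+16s)<1$, which requires $1/s$ to exceed 12.5 dB. Since $\psi(e-1)=1$, the EE users have $\theta_k(n)\le e-1$. Therefore

$$\rho(\mathbf M)\le\frac s7\,\rho\begin{pmatrix}3&4\\4(e-1)&3(e-1)\end{pmatrix}<1.348\,s,$$

and Corollary 1 applies as soon as $1/s$ reaches 1.3 dB.

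*Example 2.* Take $K\ge2$ EE users with $\xi_k(n)=1$, $\Psi_k=N$, $P_k=2N$ and $D_{k,i}(n)=s/(K-1)$.

- Positive definiteness of $\mathbf B$ requires $s<1/(2N+1)$.
- If the opponents put a small power $t$ on every subchannel, the derivatives of (6) show that the total power of the best response is $N(e-1)+N(e-2)st+O(t^2)$. So (10), with $\mathbf v=\mathbf 1$, forces $\delta\ge(e-2)s\sqrt N$. The condition of [12] then requires $s<1/(1+(e-2)\sqrt N)$.
- From $w_k(\mathbf z)\le(P_k+\mathbf 1^T\mathbf z)/N$ we get $\bar w_k\le3+2s$. Hence $\rho(\mathbf M)\le s\,\phi(2+2s)<0.96$ for all $s\le0.45$ and all $N$.

For $N=1024$, the first two conditions fail beyond $s=0.0005$ and $s=0.042$, respectively, while ours holds up to at least $s=0.45$.

*Example 3.* Take $K=2N\ge6$ rate users labeled $(l,\omega)$, with $1\le l\le N$ and $\omega=\pm1$. All noises equal $1$ and all budgets equal $N$. On subchannel $n$, user $(l,\omega)$ hears a single transmitter with gain $s$, namely $(n,\omega)$ if $n\neq l$ and $(l,-\omega)$ if $n=l$. The condition of [6] is $Ns<1$, whereas (18) holds with $\mathbf v=\mathbf 1$ whenever $2s<1$.

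Now let $2s=N/(N-1)$ and $|t|<1$. Let user $(l,\omega)$ put $1+\omega t$ on subchannel $l$ and $1-\omega t/(N-1)$ elsewhere. Its power plus interference and noise equals $2+s+\omega t(1-s)$ on every subchannel, so all these profiles are equilibria. Thus (18) is asymptotically exact on this family, and it would not suffice to impose it only for $m=n$.

## VII. Conclusion

On parallel Gaussian channels, the effect of an EE objective on the uniqueness condition is captured by the factor $\gamma/\ln(1+\gamma)$. This removes the Lipschitz hypothesis of [1], weakens its remaining hypothesis, and yields a worst-case tight threshold. Our conditions are not necessary for an individual channel realization. The boundary case $\rho(\boldsymbol\Theta\mathbf S)=1$, the exact uniqueness threshold for mutually interfering full-power users without duplication, and multi-antenna links are not settled here.

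## Appendix A: Proof of Proposition 1

Fix $\mathbf z$ and drop the index $k$. Let $\mathbf q^R=[w^R\mathbf 1-\mathbf z]^+$ and $J_0=J(w^R,\mathbf z)$. By (6),

$$w^RR(\mathbf q,\mathbf z)\le J_0+\mathbf 1^T\mathbf q\qquad\forall\mathbf q\ge\mathbf 0,$$

with equality only at $\mathbf q^R$. Since $\mathbf 1^T\mathbf q^R=P$, this vector is the unique feasible rate maximizer.

Consider an EE user. If $w^R<w^E$, then $J_0<\Psi$, so $x\mapsto(J_0+x)/(\Psi+x)$ is increasing. Dividing the last display by $\Psi+\mathbf 1^T\mathbf q$ shows that $\mathbf q^R$ is also the unique feasible EE maximizer.

If $w^E\le w^R$, then $\mathbf q^E=[w^E\mathbf 1-\mathbf z]^+$ is feasible. By (6) and (7), $w^ER(\mathbf q,\mathbf z)\le\Psi+\mathbf 1^T\mathbf q$, with equality only at $\mathbf q^E$. So $\mathbf q^E$ is the unique maximizer.

## Appendix B: Proofs of Theorem 2 and Corollary 1

Let $\mathbf p,\mathbf p'\in\mathcal P^\circ$ and $\mathbf x_i=\mathbf p_i-\mathbf p_i'$. Fix $k$ and take $n,m,\vartheta$ from Lemma 2. Since $n,m\in\mathcal N_k$ and $\mathbf x_i$ is supported on $\mathcal N_i$, we may replace $D$ by $G$ in $y(n)$ and $y(m)$. By (15) and (18),

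$$\begin{aligned}\|\mathcal B_k(\mathbf p)-\mathcal B_k(\mathbf p')\|_{\rm sp}&\le\sum_{i\ne k}\big|\vartheta G_{k,i}(n)x_i(n)-G_{k,i}(m)x_i(m)\big|\\&\le\sum_{i\ne k}\max\{\theta_k(n)G_{k,i}(n),G_{k,i}(m)\}\,\|\mathbf x_i\|_{\rm sp}\\&\le\eta\,v_k\,\|\mathbf p-\mathbf p'\|_{\mathbf v}.\end{aligned}$$

The set $\mathcal P^\circ$ is closed and contains $\mathcal B(\mathcal P)$, hence every NE. Banach's fixed-point theorem proves Theorem 2.

If $\rho(\mathbf M)<1$, the vector $\mathbf v=\sum_{j\ge0}\mathbf M^j\mathbf 1$ is positive and satisfies $\mathbf M\mathbf v=\mathbf v-\mathbf 1$. Because $\theta_k(m)\ge1$, the left side of (18) is at most $[\mathbf M\mathbf v]_k$. So (18) holds with $\eta=\max_k(1-1/v_k)$.

For $n\in\mathcal N_k$, the inequalities $\xi_k(n)<\bar w_k$ and $\phi(\gamma)\le1+\gamma$ give $\theta_k(n)\le\bar w_k/\xi_k(n)$ for both kinds of user. By (12) and (9),

$$[\mathbf M]_{k,i}\,\bar w_i\le\bar w_k\max_n\frac{D_{k,i}(n)\bar w_i}{\xi_k(n)}\le\bar w_k[\boldsymbol\Upsilon]_{k,i}.$$

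Thus $\mathbf M$ is diagonally similar to a nonnegative matrix bounded by $\boldsymbol\Upsilon$, and $\rho(\mathbf M)\le\rho(\boldsymbol\Upsilon)$.

Finally, a Perron vector $\mathbf u$ of $\boldsymbol\Upsilon$ satisfies $\mathbf u^T\mathbf B\mathbf u=(1-\rho(\boldsymbol\Upsilon))\|\mathbf u\|^2$. Positive definiteness of $\mathbf B$ therefore gives $\rho(\boldsymbol\Upsilon)<1$.

## Appendix C: Proof of Proposition 2

By Lemma 2, $\mathcal B$ is Lipschitz on the convex body $\mathcal P$. It is therefore differentiable almost everywhere, and its Lipschitz constant is the essential supremum of the norm of its derivative.

Fix an interior point of differentiability, a user $k$ and a direction $\mathbf u$ with $\|\mathbf u\|_{\mathbf v}\le1$. Let $\mathcal A$ be the support of $\mathcal B_k$ at this point. Let $\mathbf x$ and $\mathbf y$ be the derivatives of $\mathcal B_k$ and $\mathbf z_k$ along $\mathbf u$.

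Outside $\mathcal A$ we have $x(n)=0$, because a nonnegative function has zero derivative at an interior zero. On $\mathcal A$, (8) shows that $x(n)+y(n)$ is constant. If $\bar y$ is the mean of $\mathbf y$ over $\mathcal A$, then

$$x(n)=(\bar y-y(n))+\frac{\mathbf 1^T\mathbf x}{|\mathcal A|},\qquad n\in\mathcal A.$$

The first term sums to zero over $\mathcal A$. Its norm (14) is thus $\max_{n,m\in\mathcal A}(y(n)-y(m))$, which is at most $[\mathbf S^{\max}\mathbf v]_k\le\rho_0v_k$ by (15).

The second term vanishes for a rate user. For an EE user, raising the interference outside $\mathcal A$ leaves the water level unchanged, by (11) and monotonicity, and so leaves $\mathcal B_k$ unchanged. Hence $\mathbf x$ does not change if every $\mathbf u_i$ is set to zero outside $\mathcal A$. After this modification $\|\mathbf u_i\|\le\sqrt{|\mathcal A|}\,v_i$, and (10) gives $|\mathbf 1^T\mathbf x|\le\delta v_k\sqrt{|\mathcal A|}$. In both cases,

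$$\|\mathbf x\|_{\rm sp}\le\big(\rho_0+\delta/\sqrt{N_0}\big)v_k,$$

and the factor in parentheses is less than one.

## Appendix D: Proof of Theorem 3

Let $\mathcal F$ be the set of full-power users and $\mathcal U=\mathcal K\setminus\mathcal F$.

*Part (i).* Let $k\in\mathcal K_E$ and $\mathbf z\ge\underline\xi_k\mathbf 1$, and let $\gamma(n)$ be the SINRs at level $w_k^E(\mathbf z)$. By (6) and (7), $\gamma(n)\le\hat\gamma_k$. Convexity gives $\psi(\gamma(n))\le\gamma(n)\psi(\hat\gamma_k)/\hat\gamma_k$, and so

$$\Psi_k=\sum_nz(n)\psi(\gamma(n))\le\frac{\Psi_k}{\underline\xi_k\hat\gamma_k}\sum_nz(n)\gamma(n).$$

The total power at level $w_k^E$ is thus at least $\underline\xi_k\hat\gamma_k$. For $k\in\mathcal F$ this implies $w_k^E\ge w_k^R$. Every user in $\mathcal F$ therefore has the best response of a rate user and may be relabeled as one. After relabeling, $\mathbf M\le\boldsymbol\Theta\mathbf S$, and Corollary 1 applies.

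*A construction.* Let $\lambda=\rho(\boldsymbol\Theta\mathbf S)>1$. Choose $\mathbf c\ge\mathbf 0$, $\mathbf c\ne\mathbf 0$, with $\boldsymbol\Theta\mathbf S\mathbf c=\lambda\mathbf c$. We will scale $\mathbf c$ to be small. Choose an integer $L\ge1$ with $1+K/L\le\lambda$, and let $N=K+L$. Call the first $K$ subchannels the *front* and the other $L$ the *rear*.

We build a game in $\mathcal C$ and two profiles $\mathbf p^+\ne\mathbf p^-$ with the following property.

> **(P)** Let $\omega\in\{+,-\}$. For $k\in\mathcal U$, the vector $\mathbf p_k^\omega$ is the best response to $\mathbf p^\omega$. For $k\in\mathcal F$, it is the best response when the users in $\mathcal U$ follow $\mathbf p^\omega$ and those in $\mathcal F$ follow $\mathbf p^{-\omega}$.

Cross gains that are not specified are zero. The profiles will satisfy $p_i^-(n)=0$ and $p_i^+(n)=c_i$ whenever $i\in\mathcal U$ and $n\ne i$, and whenever $i\in\mathcal F$ and $n$ is in the front. Only these entries will cause interference.

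*Users $k\in\mathcal U$.* Put $w_k^0=\underline\xi_k(1+\hat\gamma_k)$. Set $\xi_k(k)=\underline\xi_k$, set $\xi_k(n)=w_k^0$ for $n\ne k$, and set $D_{k,i}(k)=\alpha_kS_{k,i}$, with $\alpha_k$ to be chosen.

Without interference, $w_k^E=w_k^0$ and the corresponding power is $\underline\xi_k\hat\gamma_k<P_k$. So the best response, which we call $\mathbf p_k^-$, occupies only subchannel $k$.

With a small interference $y$ on subchannel $k$, the level $w_k^E$ equals $w_k^0+c$, for small $c\ge0$, exactly when

$$(\underline\xi_k+y)\,\psi\Big(\frac{w_k^0+c}{\underline\xi_k+y}-1\Big)+(N-1)\,w_k^0\,\psi\Big(\frac c{w_k^0}\Big)=\Psi_k.$$

The formula for $\psi$ is smooth on $(-1,\infty)$ and $\psi'(0)=0$. At $(c,y)=(0,0)$ the equation holds, and the left side has partial derivatives $\ln(1+\hat\gamma_k)$ and $-\hat\gamma_k$. The implicit function theorem gives a solution $y_k(c)=c/\hat\theta_k+O(c^2)$.

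Recall that $[\mathbf S\mathbf c]_k=\lambda c_k/\hat\theta_k$. If $c_k=0$, take $\alpha_k=0$. Otherwise take $\alpha_k=y_k(c_k)/[\mathbf S\mathbf c]_k$, which tends to $1/\lambda$ as $\mathbf c$ is scaled to zero. For small $\mathbf c$ we have $0\le\alpha_k\le1$ and the budget remains slack. The interference produced by $\mathbf p^+$ is $y_k(c_k)$, so the best response $\mathbf p_k^+$ has level $w_k^0+c_k$ and puts $c_k$ on every $n\ne k$, as required.

*Users $k\in\mathcal F$.* Put $\alpha=(1+K/L)/\lambda\le1$ and

$$y_k^{\mathcal U}=\alpha\sum_{i\in\mathcal U}S_{k,i}c_i,\qquad y_k^{\mathcal F}=\alpha\sum_{i\in\mathcal F}S_{k,i}c_i.$$

Since $\hat\theta_k=1$, we have $y_k^{\mathcal U}+y_k^{\mathcal F}=(1+K/L)c_k$. Define the channels and powers of user $k$ as follows.

| | Front subchannels | Rear subchannels |
|---|---|---|
| $\xi_k(n)$ | $\underline\xi_k+P_k/L-y_k^{\mathcal F}$ | $\underline\xi_k$ |
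| $D_{k,i}(n)=\alpha S_{k,i}$ for | $i\in\mathcal F$ | $i\in\mathcal U$ |
| $p_k^-(n)$ | $0$ | $P_k/L$ |
| $p_k^+(n)$ | $c_k$ | $(P_k-Kc_k)/L$ |

For small $\mathbf c$ the noise floor is respected, and both power vectors are nonnegative with sum $P_k$. To verify (P), it suffices to check that $p_k^\omega(n)+z_k(n)$ does not depend on $n$.

For $\omega=-$, this sum equals $\underline\xi_k+P_k/L$ everywhere. For $\omega=+$, it differs from that value by $c_k-y_k^{\mathcal F}$ in the front and by $y_k^{\mathcal U}-Kc_k/L$ in the rear. These two numbers are equal. This proves (P), and $\mathbf p^+\ne\mathbf p^-$ because $\mathbf c\ne\mathbf 0$.

*Part (ii).* If the users in $\mathcal F$ do not hear one another, (P) says that $\mathbf p^+$ and $\mathbf p^-$ are both equilibria.

*Part (iii).* Replace each user $k$ by two copies $(k,+)$ and $(k,-)$ with the same parameters. Wherever $k$ heard $i$, let $(k,\omega)$ hear, with the same gain, the copy $(i,-\omega)$ if $k,i\in\mathcal F$ and the copy $(i,\omega)$ otherwise. By (P), the profile in which each $(k,\omega)$ plays $\mathbf p_k^\omega$ is an NE. So is the different profile in which it plays $\mathbf p_k^{-\omega}$.

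Let $\mathbf T$ be obtained from $\boldsymbol\Theta\mathbf S$ by the same duplication rule. By induction, $\mathbf T^j\mathbf 1$ consists of two copies of $(\boldsymbol\Theta\mathbf S)^j\mathbf 1$. The powers of the two matrices thus have the same maximum row sums, and Gelfand's formula gives $\rho(\mathbf T)=\lambda$.

## Appendix E: Proof of Theorem 4

Let $\chi(t)=t-1+e^{-t}$ for $t\ge0$ and $\chi(t)=0$ for $t<0$. This function is nondecreasing and $1$-Lipschitz, and (6) reads

$$J(w,\mathbf z)=w\sum_n\chi\big(\ln(w/z(n))\big).\tag{22}$$

*Part (i).* Put

$$h=\chi(\ln(1+g))=\frac{\psi(g)}{1+g},\qquad\kappa=\frac{g-2}{g-1},\qquad f(\mu)=\mu\,e^{-h(1/\mu-1)}.$$

Then $f(1)=1$, and $f$ is convex on $(0,\infty)$ because $f''(\mu)=h^2\mu^{-3}e^{-h(1/\mu-1)}$. Since $g\ge7$ and $\frac34e^{21/8}>10$,

$$\frac1{f(1-\kappa)}=(g-1)e^{(g-2)h}=\frac{g-1}{g+1}\,e^{3g/(1+g)}\,\frac{e^{\psi(g)}}{(1+g)^2}\ge\Lambda.\tag{23}$$

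For $a,b\ge0$ let $\mathcal X(a,b)=\{\mathbf p\in\mathcal P:(1-a)\mathbf p^\star\le\mathbf p\le(1+b)\mathbf p^\star\}$. We claim that

$$\mathcal B(\mathcal X(a,b))\subseteq\mathcal X(a',b'),\qquad\binom{a'}{b'}=\mathbf Q\binom ab,\qquad\mathbf Q=\begin{pmatrix}1-\frac2{g(g-1)}&\frac1g\\[1mm]\frac1g&\frac12\end{pmatrix}.\tag{24}$$

We may assume $a\le1$, since powers are nonnegative and $\mathbf Q\ge\mathbf 0$. Fix $\mathbf p\in\mathcal X(a,b)$ and a user, and drop the user index. Write $\mathbf z$ for its interference plus noise under $\mathbf p$, and $w^\star=w(\mathbf z^\star)$. By (3) and (21),

$$(1-a)\mathbf z^\star+a\boldsymbol\xi\le\mathbf z\le(1+b)\mathbf z^\star,\qquad z^\star(n)\le\frac{p^\star(n)}g,\qquad w^\star=p^\star(n)+z^\star(n)\le\frac{1+g}g\,p^\star(n).\tag{25}$$

*Upper bound.* Apply Lemma 1 at $\mathbf z^\star$. With $\gamma^\star(n)\ge g$ denoting the equilibrium SINR,

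$$\vartheta_nz^\star(n)\le w^\star\frac{\phi(\gamma^\star(n))}{1+\gamma^\star(n)}\le w^\star\frac{\phi(g)}{1+g}.$$

Hence, for every $m$,

$$w(\mathbf z)-w^\star\le b\,w^\star\frac{\phi(g)}{1+g}\le\frac{b\,p^\star(m)}{\ln(1+g)}\le\frac b2\,p^\star(m).$$

Together with (25), this gives $[w(\mathbf z)-z(m)]^+\le(1+b/2+a/g)\,p^\star(m)=(1+b')\,p^\star(m)$.

*Lower bound.* Let $\mu=1-\kappa a\in(0,1]$. We first show that $w(\mathbf z)\ge\mu w^\star$. Since $z^\star(n)\le w^\star/(1+g)\le\kappa w^\star$,

$$\mu w^\star-z(n)\le p^\star(n)-a\big(\kappa w^\star-z^\star(n)\big)\le p^\star(n).$$

The level $\mu w^\star$ thus respects the budget, so $w^R(\mathbf z)\ge\mu w^\star$.

For an EE user, (21), (23), (25) and the convexity of $f$ give

$$\frac{z(n)}{z^\star(n)}\ge1-a+\frac a\Lambda\ge(1-a)f(1)+af(1-\kappa)\ge f(\mu).$$

Let $t_n=\ln(w^\star/z^\star(n))$, so that $\chi(t_n)\ge h$. The last display gives $\ln(\mu w^\star/z(n))\le t_n+h(1/\mu-1)$, and therefore

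$$\chi\big(\ln(\mu w^\star/z(n))\big)\le\chi(t_n)+h(1/\mu-1)\le\chi(t_n)/\mu.$$

By (22), $J(\mu w^\star,\mathbf z)\le J(w^\star,\mathbf z^\star)\le\Psi$. Thus $w^E(\mathbf z)\ge\mu w^\star$ as well.

For both kinds of user we conclude that

$$w(\mathbf z)-z(m)\ge p^\star(m)-\kappa aw^\star-bz^\star(m)\ge\Big(1-\kappa\frac{1+g}g\,a-\frac bg\Big)p^\star(m).$$

Since $\kappa(1+g)/g=1-2/(g(g-1))$, this completes the proof of (24).

The symmetric matrix $\mathbf I-\mathbf Q$ has positive diagonal entries and determinant $1/(g(g-1))-1/g^2>0$. It is therefore positive definite, and since $\mathbf Q\ge\mathbf 0$ we get $\rho(\mathbf Q)<1$. As $\mathbf p^\star>\mathbf 0$, we have $\mathcal P=\mathcal X(1,b_0)$ for some finite $b_0$. Iterating (24) shows that every fixed point of $\mathcal B$ equals $\mathbf p^\star$.

*Part (ii).* Choose $N$ so large that $(N-1)(\ln\Lambda-1)\ge N\psi(g)$. Take $K=N$ EE users with $\Psi_k=N\psi(g)$ and $P_k>Ng$. On subchannel $k$, user $k$ has noise $1$ and hears nobody. On subchannel $n\ne k$, it has noise $1/\Lambda$ and hears only user $n$, with gain $(1-1/\Lambda)/g$.

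If all powers equal $g$, then $\mathbf z_k=\mathbf 1$ and $J(1+g,\mathbf 1)=\Psi_k$. This profile is an NE satisfying (21).

In the absence of interference, (22) gives $J(1,\boldsymbol\xi_k)=(N-1)\chi(\ln\Lambda)>\Psi_k$. Hence $w_k(\boldsymbol\xi_k)<1$, and user $k$ is silent on subchannel $k$, the only one on which it causes interference. The interference-free best responses therefore form a second NE.

## Appendix F: Proofs of Propositions 3 and 4

*Proposition 3.* We follow the argument of [17]. In each case there are sets $\mathcal X_t$, each a Cartesian product over the users, such that $\mathcal X_0=\mathcal P$, $\mathcal B(\mathcal X_t)\subseteq\mathcal X_{t+1}$, and $\mathcal X_t$ shrinks geometrically to the NE $\mathbf p^\star$.

- For Theorem 2, Proposition 2 and Theorem 3(i), let $\eta\in(0,1)$ be a contraction modulus and $d$ the diameter of $\mathcal P$ in the norm (19). For $t\ge1$ take $\mathcal X_t=\{\mathbf p\in\mathcal P^\circ:\|\mathbf p-\mathbf p^\star\|_{\mathbf v}\le\eta^{t-1}d\}$.
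- For Theorem 4(i), take $\mathcal X_t=\mathcal X(a_t,b_t)$ with $(a_t,b_t)^T=\mathbf Q^t(1,b_0)^T$.

Suppose that all iterates from time $j_t$ onward lie in $\mathcal X_t$. By admissibility, from some later time onward every update reads only such iterates. Since $\mathcal X_t$ is a product, each of these updates lands in the corresponding factor of $\mathcal X_{t+1}$. Once every user has made one, all further iterates lie in $\mathcal X_{t+1}$. Convergence follows by induction. If the delays and the times between updates are bounded, then $j_{t+1}-j_t$ can be taken bounded, and the convergence is geometric.

*Proposition 4.* Take the $K$-user game of Appendix D, with $\mathbf p^{(-1)}=\mathbf p^+$ and $\mathbf p^{(0)}=\mathbf p^-$. Let all users update at every step, with $\tau_{k,i}(j)=j$ if $k,i\in\mathcal F$ and $\tau_{k,i}(j)=j-1$ otherwise. By (P) and induction, $\mathbf p^{(j+1)}=\mathbf p^{(j-1)}$ for all $j\ge0$. The iterates alternate between two distinct profiles.
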